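# Routing A Pyramid Through Its Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a simpler proof of a theorem of Banerjee and Richards: in the *routing via matchings* model, a $d$-dimensional pyramid with $N$ vertices has routing number $O(dN^{1/d})$. Each vertex above the base is assigned its own partner in the base, independently of the permutation. Any permutation can then be routed by rearranging the base three times, with exchanges between partners in between. Together with the standard bounds for paths and meshes, this gives at most $7dN^{1/d}$ steps, in every dimension and for any number of levels. The same bound holds for the multi-grid.

**Keywords:** Routing via matchings, Pyramids, Multi-grids

## 1 Routing A Pyramid Through Its Base

Routing via matchings goes back to Alon, Chung and Graham [1]. Every vertex $v$ of a connected graph $G$ holds one pebble, with destination $\pi(v)$, where $\pi$ is a permutation of the vertices. In a *step* we choose a matching and swap the pebbles across each of its edges. The *routing time* $rt(G,\pi)$ is the least number of steps that delivers all the pebbles, and the *routing number* is $rt(G)=\max_\pi rt(G,\pi)$. Bounds are known for many families, among them trees, cycles and hypercubes [1,5,6]. We need only two standard facts from [1].

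- **Paths.** The path $P_k$ on $k$ vertices has $rt(P_k)\le k$, by odd-even transposition sort.
- **Meshes.** The $d$-dimensional mesh of side $n$ has routing number at most $(2d-1)n$. This is the product bound $rt(G\,\square\,H)\le 2\,rt(G)+rt(H)$, applied $d-1$ times with $G=P_n$.

Banerjee and Richards [2] bounded the routing number of the pyramid, also starting from paths and meshes. Their argument reappears in their paper with Shinkar [3, Lemma 6.5]. It factors $\pi$ into two involutions and classifies the transpositions of each by the two levels they join. It then counts the vertical paths of each length, shares these paths among the classes, and routes inside every level. The proof below needs no factorization, classification or path count. It distinguishes only the base from the rest of the graph, and the base is the only mesh in which it routes.

From [2] we keep the passage to the multi-grid and the alternation between routing in a mesh and swapping the ends of paths. Our choice of partners is the folklore map that sends an internal node of a full binary tree to the leftmost leaf of its right subtree. The partners make the upper vertices behave like pendant vertices of the base. Related routing schemes, for hierarchical products, are given by Childs, Schoute and Unsal [4, Section 3.1.3]; we do not use their results.

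The $d$-dimensional *pyramid* $\triangle_{m,d}$ has levels $l=0,\dots,m-1$. Level $l$ is the mesh on the vertices $(l,x)$ with $x\in\{0,\dots,2^l-1\}^d$, two of which are adjacent when they differ by $1$ in a single coordinate. For $l<m-1$, the vertex $(l,x)$ is also adjacent to its *children* $(l+1,2x+\varepsilon)$, where $\varepsilon\in\{0,1\}^d$. The *multi-grid* $\triangle'_{m,d}$ is the spanning subgraph that keeps all mesh edges, but only those child edges with $\varepsilon=0$. The last level is the *base*. Its side is $n=2^{m-1}$, so $n\le N^{1/d}$, where $N$ is the total number of vertices.

**Theorem 1.** *For all $m,d\ge 1$,*
$$rt(\triangle_{m,d})\le rt(\triangle'_{m,d})\le 7dN^{1/d}.$$

*Proof.* The first inequality holds because $\triangle'_{m,d}$ is a spanning subgraph, so we work in the multi-grid. Let $U$ be the set of vertices above the base.

From $u=(l,x)\in U$, go one edge down, one edge sideways, and then straight down to the base. With $y=2x+(1,0,\dots,0)$, this is the path
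$$Q_u:\quad (l,x),\ (l+1,2x),\ (l+1,y),\ (l+2,2y),\ \dots,\ (m-1,\,2^{m-2-l}y).$$
It has $m-l+1\le m+1$ vertices. Call its last vertex the *partner* $u'$ of $u$ (Figure 1). Distinct vertices have distinct partners. Indeed, $y_1$ is odd, so the largest power of $2$ dividing $2^{m-2-l}y_1$ determines $l$, after which $u'$ determines $y$ and $x$.

```
level 0    4
           |
level 1    2---------------6
           |               |
level 2    1-------3-------5-------7
           |       |       |       |
base       0---1---2---3---4---5---6---7
```
**Fig. 1.** The multi-grid $\triangle'_{4,1}$. Each vertex of $U$ is marked with the position of its partner.

To *exchange* a set $S\subseteq U$ means to swap the pebbles at $u$ and $u'$ for every $u\in S$, leaving all other pebbles where they were. We do this one level at a time. For vertices $u$ of a single level the paths $Q_u$ are disjoint, since $Q_u$ consists of $u$ and descendants of $u$ in the pyramid. On all of these paths with $u\in S$ we route, in parallel, the transposition of the two ends. By the path bound this takes at most $m+1$ steps. There are $m-1$ levels above the base, so any exchange takes at most $m^2-1$ steps.

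Now let $\pi$ be any permutation, and call a pebble *red* if its destination lies in $U$. Let $S$ be the set of vertices of $U$ that initially hold a red pebble. There are $|U|$ red pebbles, so exactly $|U\setminus S|$ of them start in the base. We route in five rounds.

1. Permute the base so that its red pebbles occupy the partners of the vertices in $U\setminus S$.
2. Exchange $S$. This brings the other red pebbles down and leaves those placed in round 1 where they are. *Every red pebble is now in the base.*
3. Permute the base so that, for each $u\in U$, the pebble destined for $u$ is at $u'$.
4. Exchange $U$. *Every vertex of $U$ now holds its final pebble.*
5. The remaining pebbles and their destinations all lie in the base. Permute the base to deliver them.

By the mesh bound, each of rounds 1, 3 and 5 takes at most $(2d-1)n$ steps. Each of rounds 2 and 4 takes at most $m^2-1\le 2^m=2n$ steps. The total is at most
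$$3(2d-1)n+4n=(6d+1)n\le 7dN^{1/d}. \qquad\blacksquare$$
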